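# Optimal rates of strong convergence for general iterative methods with monotone and pseudocontractive mappings

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider Jung's strongly convex optimization problem over the common solutions of a monotone variational inequality and a pseudocontractive fixed point problem in a Hilbert space. We add one correction vector to his iterative method and prove strong convergence with an error bound, expressed through a modulus that every such problem possesses. Under a Hölder error bound of exponent $\theta\in(0,1]$, a suitable schedule with resolvent parameters at most $R\in[1,\infty]$ gives the norm error $O((n\min\{n,R\})^{-\theta/(4-2\theta)})$. In infinite dimensions, no deterministic or randomized method that evaluates the mappings or these resolvents $n$ times has a better worst-case order. Matching bounds hold for every concave error bound $\psi$ with $\psi(t)\ge 28t$. Without the correction, no prescribed parameters improve on the worst-case order $n^{-\theta/(4-2\theta)}$. With it, linearly growing resolvent parameters give $n^{-\theta/(2-\theta)}$.

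**MSC:** 47H05; 47H09; 47J20; 47J25; 90C25; 90C60

**Keywords:** general iterative method; monotone mapping; pseudocontractive mapping; rate of strong convergence; error bound; oracle complexity

## 1 Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. A mapping $F:C\to H$ is *monotone* if $\langle x-y,Fx-Fy\rangle\ge0$ for all $x,y\in C$. A mapping $T:C\to C$ is *pseudocontractive* if $I-T$ is monotone. We write $\mathrm{Fix}(T)$ for the fixed point set of $T$, and put

$$\mathrm{VI}(C,F)=\{x\in C:\langle y-x,Fx\rangle\ge0,\ \forall y\in C\},\qquad \Omega=\mathrm{VI}(C,F)\cap\mathrm{Fix}(T).$$

Our subject is the problem

$$\min_{x\in\Omega}\ \frac\mu2\langle Ax,x\rangle+\frac12\|x-u\|^2-h(x).\tag{1.1}$$

Here $A$ is a strongly positive bounded self-adjoint operator, and $h'=\gamma f$ for a contraction $f$ and a sufficiently small $\gamma>0$.

Iterative methods that select a fixed point in this way go back to Halpern [1], Moudafi [2], Yamada [3], and Marino and Xu [4]. In 2015, Jung [5] treated (1.1) for continuous $F$ and $T$ by means of their resolvents $F_r$ and $T_r$. He proved that

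$$x_{n+1}=\alpha_n(u+\gamma fx_n)+\bigl(I-\alpha_n(I+\mu A)\bigr)T_{r_n}F_{r_n}x_n\tag{1.2}$$

converges strongly to the solution $\tilde x$. His assumptions are $\alpha_n\to0$, $\sum\alpha_n=\infty$, $\liminf r_n>0$, $\sum|r_{n+1}-r_n|<\infty$, and a restriction on $|\alpha_{n+1}-\alpha_n|$. For resolvent schemes, conditions on successive differences can be removed by known arguments [6, 7]. Sulaver [8] recently obtained thresholds that allow $r_n\to0$.

Less is known about the size of $\|x_n-\tilde x\|$. The rates in [9, 10] concern fixed point residuals or lower-level values, and the bounds in [11, 12] mainly concern metastability. Closest to our work, Barros, Guigues, Behling and Santos [13] studied Halpern's iteration for best approximation from an intersection of convex sets in Euclidean space. Under a Hölder error bound of exponent $\theta$, they obtained a norm error of order $n^{-\theta/(4-2\theta)}$. When the constraint is a convex minimization problem, accelerated gradient methods give faster rates under error bounds [14, 15]. Those methods use a potential for the constraint, which $F$ and $T$ need not have.

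In this paper, we determine the best possible rate for (1.1). We study the following corrected form of (1.2), with $y_0=0$:

$$\begin{cases}z_n=F_{r_n}(x_n+y_n),\qquad w_n=T_{r_n}(z_n-y_n),\\ y_{n+1}=\beta_n(y_n+w_n-z_n),\\ x_{n+1}=\alpha_n(u+\gamma fx_n)+\bigl(I-\alpha_n(I+\mu A)\bigr)w_n.\end{cases}\tag{1.3}$$

Each step uses the same number of evaluations as (1.2), and $\beta_n\equiv0$ gives (1.2). We attach to every problem a function $E(N)$ that decreases to zero, and prove the following.

1. Under Jung's hypotheses on the mappings and mild control conditions, (1.3) converges strongly to $\tilde x$ (Theorem 3.2). This contains his theorem.
2. For a block schedule with $r_n\le R$, where $1\le R\le\infty$, we have $\|x_n-\tilde x\|^2=O(E(n\min\{n,R\}))$ (Theorem 3.3). The schedule does not depend on $E$.
3. In infinite dimensions, this order is optimal among all methods with resolvent parameters at most $R$, on every class defined by a concave error bound $\psi(t)\ge28t$ (Theorem 3.4).
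4. On these classes, (1.2) attains the order $E(n)$, and no prescribed parameters, bounded or not, make it faster (Theorems 3.2 and 3.5).

The vector $y_n$ is a damped version of the multiplier in the Douglas–Rachford method [16]. The use of strong monotonicity to accelerate such methods comes from [17, 18]. The lower bound builds on the maximum-of-coordinates example and the resisting oracle of Nemirovsky and Yudin [19]; see [10, 20] for fixed point and proximal oracles. Its main new ingredient is a monotone mapping with a linear error bound whose resolvents disclose only one constraint at a time.

## 2 Preliminaries and lemmas

We denote by $P_S$ the metric projection onto a closed convex set $S$, and by $d(x,S)$ the distance to $S$. When two inputs are compared, $\Delta$ denotes the difference of corresponding quantities.

A mapping $J$ is *firmly nonexpansive* if $\|\Delta Jx\|^2\le\langle\Delta x,\Delta Jx\rangle$, or equivalently

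$$\|\Delta Jx\|^2+\|\Delta(x-Jx)\|^2\le\|\Delta x\|^2.$$

In that case $I-J$ is also firmly nonexpansive, and it is demiclosed at zero [21].

**Lemma 2.1** ([22]) *Let $F:C\to H$ be continuous and monotone, and let $T:C\to C$ be continuous and pseudocontractive. For $r>0$ and $x\in H$, there is exactly one point $z=F_rx\in C$ with*

$$\langle y-z,\ rFz+z-x\rangle\ge0,\quad\forall y\in C.$$

*Define $T_r$ in the same way, with $I-T$ in place of $F$. Then $F_r$ and $T_r$ are firmly nonexpansive, $\mathrm{Fix}(F_r)=\mathrm{VI}(C,F)$, and $\mathrm{Fix}(T_r)=\mathrm{Fix}(T)$. These sets are closed and convex.*

If $C=H$, then $F_r=(I+rF)^{-1}$. If moreover $F=I-P_S$, then $I-F_r=\frac r{1+r}(I-P_S)$.

**Lemma 2.2** *Let $J_r$ denote either $F_r$ or $T_r$. Put $z=J_rx$ and $a=(x-z)/r$. Then*

$$\langle a,z-q\rangle\ge0\quad(q\in\mathrm{Fix}(J_r)),\qquad \|x'-J_1x'\|\le\|x'-z\|+\|a\|\quad(x'\in H).$$

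*Proof* The first inequality follows from firm nonexpansiveness. By definition, $z=J_1(z+a)$, so $\|z-J_1z\|\le\|a\|$. The second inequality follows because $I-J_1$ is nonexpansive. □

**Lemma 2.3** ([23]) *Let $s_n\ge0$ satisfy $s_{n+1}\le(1-\lambda_n)s_n+\lambda_n\epsilon_n$, where $\lambda_n\in[0,1]$, $\sum\lambda_n=\infty$ and $\epsilon_n\to0$. Then $s_n\to0$.*

A *gauge* is a continuous, concave, nondecreasing function $\psi:[0,\infty)\to[0,\infty)$ with $\psi(0)=0$ and $\psi\not\equiv0$. For such a function, $\psi(t)/t$ is positive and nonincreasing. Hence, for each $N>0$, there is a unique $\delta_N>0$ with $\psi(\delta_N)=N\delta_N^2$. We put

$$\Phi(N)=\psi(\delta_N)=N\delta_N^2.$$

If $\psi(t)=ct^\theta$ or $\psi(t)=c(t+t^\theta)$ with $0<\theta\le1$, then $\Phi(N)$ has order $N^{-\theta/(2-\theta)}$ as $N\to\infty$.

**Lemma 2.4** *The function $\Phi(N)$ is nonincreasing and tends to zero, while $N\Phi(N)$ is nondecreasing. Moreover,*

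$$\psi(t)\le c\,\Phi(N)+\frac Nc\,t^2,\quad\forall t\ge0,\ c\ge1.\tag{2.1}$$

*Proof* The numbers $\delta_N$ decrease to zero, and $N\Phi(N)=(\psi(\delta_N)/\delta_N)^2$. This proves the first assertions. We have $\psi(t)\le\Phi(N)$ for $t\le\delta_N$ and $\psi(t)\le Nt^2$ for $t\ge\delta_N$. Apply this with $N/c$ in place of $N$, and use $\Phi(N/c)\le c\Phi(N)$. □

## 3 Main results

The following assumptions and notation are in force in this section:

- $C$ is a nonempty closed convex subset of $H$;
- $F:C\to H$ is continuous and monotone, $T:C\to C$ is continuous and pseudocontractive, and $\Omega\neq\emptyset$;
- $A:H\to H$ is bounded, linear and self-adjoint, with $\langle Ax,x\rangle\ge\bar\gamma\|x\|^2$ for some $\bar\gamma>0$;
- $f:H\to H$ is a contraction with constant $k\in[0,1)$, and $u,x_0\in H$;
- $\mu\ge0$, $\gamma>0$ and $\gamma k<1+\mu\bar\gamma$;
- $\bar A=I+\mu A$, $L=\|\bar A\|$, $\sigma=1+\mu\bar\gamma$ and $\eta=\sigma-\gamma k$.

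In [5], $C$ is a subspace and $A,f$ act on $C$. That setting is included by extending $A$ as $\bar\gamma I$ on $C^\perp$ and replacing $f$ by $fP_C$.

The mapping $Gx=\bar Ax-\gamma fx-u$ is Lipschitz and $\eta$-strongly monotone. Thus there is a unique $\tilde x\in\Omega$ with

$$\langle G\tilde x,q-\tilde x\rangle\ge0,\quad\forall q\in\Omega.\tag{3.1}$$

If $\gamma f=h'$, then $G$ is the gradient of the objective in (1.1), and $\tilde x$ is its unique minimizer on $\Omega$. The proofs do not require $h$ to exist. Put

$$D=\max\Bigl\{\|x_0-\tilde x\|,\frac{\|G\tilde x\|}\eta\Bigr\},\qquad\rho(x)=\max\{\|x-F_1x\|,\|x-T_1x\|\}.$$

We call a gauge $\psi$ a *modulus* of the problem if

$$\langle G\tilde x,\tilde x-x\rangle\le\psi(\rho(x))\quad\text{whenever }\|x-\tilde x\|\le D.\tag{3.2}$$

**Proposition 3.1**

(i) *Every problem has a modulus.*

(ii) *A gauge $\psi$ is a modulus if $\|G\tilde x\|\,d(x,\Omega)\le\psi(\rho(x))$ whenever $\|x-\tilde x\|\le D$.*

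*Proof* (i) Let

$$\omega(t)=\sup\{\langle G\tilde x,\tilde x-x\rangle:\|x-\tilde x\|\le D,\ \rho(x)\le t\}.$$

This function is nondecreasing, with values in $[0,\eta D^2]$. If $\rho$ tends to zero along a bounded sequence, demiclosedness places its weak cluster points in $\Omega$. Hence (3.1) gives $\omega(t)\to0$ as $t\to0$. The function

$$\psi(t)=t+\inf_{s>0}\{\omega(s)+\eta D^2t/s\}$$

is therefore a gauge, and it majorizes $\omega$.

(ii) By (3.1), $\langle G\tilde x,\tilde x-x\rangle\le\langle G\tilde x,P_\Omega x-x\rangle\le\|G\tilde x\|d(x,\Omega)$. □

Fix a modulus $\psi$ and set

$$E(N)=\Phi(N)+D^2/N.$$

By Lemma 2.4, $E(N)\to0$ and

$$E(cN)\le E(N)\le cE(cN),\quad\forall c\ge1.\tag{3.3}$$

We first examine one step of (1.3). Let

$$r>0,\qquad0\le\alpha\le\frac1{2L},\qquad0\le\beta\le1-\sigma\alpha.\tag{3.4}$$

For $(x,y)$ in the Hilbert space $H\times H$, write

$$z=F_r(x+y),\quad w=T_r(z-y),\quad v=y+w-z,\quad g=\bar Aw-\gamma fx-u,$$

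and define $Q(x,y)=(w-\alpha g,\beta v)$. Let $\mathcal B$ be the closed ball of radius $D$ about $\tilde Z=(\tilde x,0)$.

**Proposition 3.2** *Under* (3.4), *the following hold:*

(i) $\|\Delta w\|^2+\|\Delta v\|^2+\|\Delta x-\Delta z\|^2\le\|\Delta x\|^2+\|\Delta y\|^2$;

(ii) *$Q$ is Lipschitz with constant $1-\eta\alpha$;*

(iii) *if $(x,y)\in\mathcal B$, then $Q(x,y)\in\mathcal B$, $\|w-\tilde x\|\le D$ and $\|g\|\le2LD$.*

*Proof* (i) Since $-v=(I-T_r)(z-y)$, we have $\|\Delta w\|^2+\|\Delta v\|^2\le\|\Delta z-\Delta y\|^2$. Also,

$$\|\Delta z-\Delta y\|^2+\|\Delta x-\Delta z\|^2=\|\Delta x\|^2+\|\Delta y\|^2+2\bigl(\|\Delta z\|^2-\langle\Delta x+\Delta y,\Delta z\rangle\bigr).$$

The last bracket is nonpositive because $F_r$ is firmly nonexpansive.

(ii) We have $\Delta Q=((I-\alpha\bar A)\Delta w,\beta\Delta v)+(\alpha\gamma\Delta fx,0)$. Both $\|I-\alpha\bar A\|$ and $\beta$ are at most $1-\sigma\alpha$. By (i), the Lipschitz constant is at most $1-\sigma\alpha+\alpha\gamma k$.

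(iii) At $\tilde Z$ we have $z=w=\tilde x$ and $v=0$. Thus $\|Q\tilde Z-\tilde Z\|=\alpha\|G\tilde x\|\le\alpha\eta D$, and (ii) gives $Q\mathcal B\subset\mathcal B$. Part (i) gives $\|w-\tilde x\|\le D$. Finally, $\|g\|\le(\eta+L+\gamma k)D\le2LD$. □

For $\alpha>0$, the equation $(x,y)=Q(x,y)$ has a unique solution, and it lies in $\mathcal B$. This is the implicit form of our method. For $\beta=0$, it is the implicit scheme of [5].

**Theorem 3.1** *Assume* (3.4), *$\alpha>0$ and $(1-\beta)r\ge b>0$. Then the fixed point $(x,y)$ of $Q$ satisfies*

$$\|x-\tilde x\|^2+\|y\|^2\le K\,E\Bigl(\frac1{\alpha(1-\beta)}\Bigr),$$

*where $K$ depends only on $\eta$, $L$ and $b$.*

*Proof* In this proof and the next, $K$ denotes a constant of this kind that may change from line to line. Put

$$N=\frac1{\alpha(1-\beta)},\qquad\tau=(1-\beta)r,\qquad a=\frac{x+y-z}r,\qquad a'=-\frac vr.$$

Since $\alpha\le1-\beta$, we have $\alpha^2\le1/N\le(1-\beta)^2$. The equations $x=w-\alpha g$ and $y=\beta v$ give

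$$a+a'=-\frac\alpha r\,g,\qquad z=w+\tau a'.$$

By Lemma 2.2, $\langle a,z-\tilde x\rangle+\langle a',w-\tilde x\rangle\ge0$. Therefore

$$\frac\alpha r\langle g,w-\tilde x\rangle\le\tau\langle a,a'\rangle=\frac\tau2\Bigl(\frac{\alpha^2}{r^2}\|g\|^2-\|a\|^2-\|a'\|^2\Bigr).$$

Set $P=\tau(\|a\|^2+\|a'\|^2)^{1/2}$. Multiplying by $r/\alpha=N\tau$, we obtain

$$\langle g,w-\tilde x\rangle+\frac N2P^2\le\frac{\|g\|^2}{2N}.\tag{3.5}$$

Next, $\|g-Gw\|\le\gamma k\alpha\|g\|$. Strong monotonicity, (3.2), Proposition 3.2(iii) and Young's inequality yield

$$\langle g,w-\tilde x\rangle\ge\frac\eta2\|w-\tilde x\|^2-\psi(\rho(w))-K\alpha^2D^2.$$

By Lemma 2.2,

$$\rho(w)\le\max\{\tau\|a'\|+\|a\|,\|a'\|\}\le(1+1/b)P.$$

Hence (2.1), with $c=4(1+1/b)^2$, gives $\psi(\rho(w))\le K\Phi(N)+NP^2/4$. Substitution in (3.5) leads to

$$\frac\eta2\|w-\tilde x\|^2+\frac N4P^2\le KE(N).$$

The result follows from $\|x-w\|^2\le4L^2D^2/N$ and $\|y\|\le r\|a'\|\le P/(1-\beta)\le\sqrt N\,P$. □

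We now turn to the explicit method.

**Theorem 3.2** *Let $\{x_n\}$ be generated by* (1.3), *and suppose that*

(D1) $0\le\alpha_n\le1/(2L)$, $\alpha_n\to0$ *and* $\sum\alpha_n=\infty$;

(D2) $0\le\beta_n\le1-\sigma\alpha_n$;

(D3) $(1-\beta_n)\min\{r_n,r_{n+1}\}\ge b>0$.

*Then $x_n\to\tilde x$ strongly. If in addition $\alpha_n=c/(n+n_0)$ with $c>1/\eta$ and $n_0\ge2cL$, then*

$$\|x_n-\tilde x\|^2\le K'E(n),\quad\forall n\ge1,$$

*where $K'$ depends only on $\eta,L,b,c$ and $n_0$.*

*Proof* All pairs $(x_n,y_n)$ lie in $\mathcal B$. Put $v_n=y_n+w_n-z_n$ and

$$V_n=\|x_n-\tilde x\|^2+\|y_n\|^2,\qquad U_n=V_n-\tfrac14\|x_n-z_n\|^2,$$

$$d_n^2=\|x_{n+1}-z_{n+1}\|^2+(1-\beta_n)\|v_n\|^2.$$

Proposition 3.2(i) gives

$$\|w_n-\tilde x\|^2+\|v_n\|^2+\|x_n-z_n\|^2\le V_n.\tag{3.6}$$

In particular, $\frac34V_n\le U_n\le V_n$.

Step 1. We derive a descent inequality. Write

$$x_{n+1}-\tilde x=(I-\alpha_n\bar A)(w_n-\tilde x)+\alpha_n\gamma(fx_n-f\tilde x)-\alpha_nG\tilde x.$$

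Use $\|p+q\|^2\le\|p\|^2+2\langle q,p+q\rangle$ with $q=-\alpha_nG\tilde x$, then convexity of the square and (3.2). We get

$$\|x_{n+1}-\tilde x\|^2\le(1-\sigma\alpha_n)\|w_n-\tilde x\|^2+\alpha_n\gamma kV_n+2\alpha_n\psi(\rho(x_{n+1})).$$

By (D2), $\|y_{n+1}\|^2\le(1-\sigma\alpha_n)\beta_n\|v_n\|^2$. Add these inequalities and use (3.6) and $1-\sigma\alpha_n\ge\frac12$ to obtain

$$V_{n+1}\le(1-\eta\alpha_n)V_n-\tfrac12\|x_n-z_n\|^2-\tfrac12(1-\beta_n)\|v_n\|^2+2\alpha_n\psi(\rho(x_{n+1})).$$

Consequently,

$$U_{n+1}\le(1-\eta\alpha_n)U_n-\tfrac14d_n^2+2\alpha_n\psi(\rho(x_{n+1})).\tag{3.7}$$

Step 2. We estimate the residual. By Lemma 2.2,

$$\|x_{n+1}-T_1x_{n+1}\|\le2LD\alpha_n+\frac{\|v_n\|}{r_n},$$

$$\|x_{n+1}-F_1x_{n+1}\|\le\Bigl(1+\frac1{r_{n+1}}\Bigr)\|x_{n+1}-z_{n+1}\|+\frac{\|v_n\|}{r_{n+1}}.$$

Thus (D3) gives $\rho(x_{n+1})^2\le K_1(d_n^2+\alpha_n^2D^2)$, where $K_1\ge1$ depends only on $L$ and $b$. Apply (2.1) in (3.7), with $N=1/\alpha_n$ and with $8K_1$ as the constant. The terms in $d_n^2$ cancel, and

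$$U_{n+1}\le(1-\eta\alpha_n)U_n+K\alpha_nE(1/\alpha_n).\tag{3.8}$$

This also holds when $\alpha_n=0$, with $E(\infty)=0$. Lemma 2.3 now gives $U_n\to0$.

Step 3. We prove the rate. With $m=n+n_0$, (3.8) and (3.3) give

$$U_{n+1}\le\Bigl(1-\frac{c\eta}m\Bigr)U_n+\frac{K_2}mE(m),$$

where $K_2=Kc\max\{1,c\}$. Let $K_3=\max\{n_0,K_2/(c\eta-1)\}$. Then $U_0\le D^2\le K_3E(n_0)$. If $U_n\le K_3E(m)$, then

$$U_{n+1}\le K_3(1-1/m)E(m)\le K_3E(m+1)$$

by (3.3). Induction completes the proof. □

For $\beta_n\equiv0$, the hypotheses of [5, Theorem 3.2] imply (D1)–(D3) after finitely many terms are discarded. So that theorem is a special case. The next result shows what the correction gains.

**Theorem 3.3** *Let $R\in[1,\infty]$ and $\ell=\lceil4L/\eta\rceil$. For $j\ge0$ and $\ell(2^j-1)\le n<\ell(2^{j+1}-1)$, choose*

$$\alpha_n=\frac{2^{-j}}{2L},\qquad r_n=\min\{2^j,R\},\qquad\beta_n=1-\frac1{r_n}.$$

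*Then the sequence generated by* (1.3) *converges strongly to $\tilde x$. For every modulus of the problem,*

$$\|x_n-\tilde x\|^2\le K\,E\bigl(n\min\{n,R\}\bigr),\quad\forall n\ge1,$$

*where $K$ depends only on $\eta$ and $L$.*

*Proof* On block $j$, the method iterates a single mapping $Q_j$. Its parameters satisfy (3.4) and $(1-\beta)r=1$. Put $N_j=2^j\min\{2^j,R\}$ and $\epsilon_j=E(N_j)^{1/2}$. By Theorem 3.1, the fixed point $Z_j$ of $Q_j$ satisfies

$$\|Z_j-\tilde Z\|\le K_1\epsilon_j,$$

where $K_1\ge1$ depends only on $\eta$ and $L$. Since $N_{j+1}\le4N_j$, (3.3) gives $\epsilon_j\le2\epsilon_{j+1}$.

Let $p_j$ be the distance from $(x_n,y_n)$ to $\tilde Z$ at the start of block $j$. The block has $\ell2^j$ steps, so it reduces the distance to $Z_j$ by a factor at most $e^{-\eta\ell/(2L)}\le\frac14$. Hence

$$p_{j+1}\le\tfrac14(p_j+K_1\epsilon_j)+K_1\epsilon_j.$$

As $p_0\le D\le\epsilon_0$, induction gives $p_j\le5K_1\epsilon_j$. For every $n$ in block $j$, it follows that

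$$\|x_n-\tilde x\|\le p_j+2K_1\epsilon_j\le7K_1\epsilon_j.$$

Finally, $n\le2\ell2^j$ implies $n\min\{n,R\}\le4\ell^2N_j$. By (3.3), $E(N_j)\le4\ell^2E(n\min\{n,R\})$. □

Proposition 3.1(ii) gives the following special case.

**Corollary 3.1** *Suppose that $d(x,\Omega)\le c\rho(x)^\theta$ whenever $\|x-\tilde x\|\le D$, where $0<\theta\le1$. Then the sequence of Theorem* 3.3 *satisfies*

$$\|x_n-\tilde x\|=O\bigl((n\min\{n,R\})^{-\theta/(4-2\theta)}\bigr).$$

*For $R=\infty$, the error is $O(n^{-\theta/(2-\theta)})$.*

We next show that these rates cannot be improved. From now on, $H$ is infinite-dimensional, $u$ is a fixed unit vector, and $\psi$ is a gauge with $\psi(t)\ge28t$. Let $\mathcal P(\psi)$ be the class of problems with

$$C=H,\quad\mu=0,\quad f=0,\quad x_0=u,\quad0\in\Omega,\qquad d(x,\Omega)\le\psi(\rho(x))\quad\forall x\in H.$$

For these problems, $\tilde x=P_\Omega u$, $\eta=L=1$ and $D\le1$, and $\psi$ is a modulus. Moreover $E\le2\Phi$, since $N\Phi(N)\ge28^2$.

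An *$(n,R)$-method* makes $n$ queries and then returns a point of $H$. A query asks for one of $Fx$, $Tx$, $F_px$ or $T_px$, at any $x\in H$ and any finite $p\in(0,R]$. The queries and the output may be arbitrary measurable functions of the earlier answers and a random seed. The method knows $u$ and $\psi$.

We build the hard problems in a Euclidean space $X$ and then embed them in $H$. Given $n\ge1$, $R\in[1,\infty]$ and $\varepsilon\ge0$, put

$$m=2n,\qquad N=n\min\{n,R\},\qquad\kappa=(2\min\{n,R\})^{-1/2}.$$

Then $m/\kappa^2=4N$. Let $X$ have the orthonormal basis $e_0,e_0',\dots,e_m,e_m'$. For $z\in X$, write

$$s=\langle z,e_0\rangle,\quad t=\langle z,e_0'\rangle,\qquad\xi_i=\langle z,e_i\rangle,\quad\zeta_i=\langle z,e_i'\rangle\quad(1\le i\le m).$$

Let $\Pi_j$ be the projection onto $X_j=\operatorname{span}\{e_i,e_i':i\le j\}$. For $1\le j\le m$, call $z$ *$j$-small* if $|\xi_i|,|\zeta_i|\le\varepsilon$ for all $i\ge j$. Call $S:X\to X$ a *chain mapping* if

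$$Sz=S\Pi_jz\in X_j\quad\text{for every }j\text{ and every }j\text{-small }z.$$

Finally, for $1\le i\le m$, set $c_i(z)=\langle\nu_i,z\rangle-4i\varepsilon$, where

$$\nu_i=\begin{cases}\kappa e_i-e_0,&R\le n,\\ \kappa e_i-e_0-\kappa e_i'-2\kappa\sum_{1\le l<i}e_l',&R>n.\end{cases}$$

**Lemma 3.1** *There is a firmly nonexpansive $F:X\to X$ such that*

(i) *$F^{-1}(0)=\{z:c_i(z)\le0\text{ for all }i\}$, and $c_i(z)\le3\|Fz\|$ for all $i$ and $z$;*

(ii) *$F$ and $I-F_p$, for finite $p\in(0,R]$, are chain mappings.*

*Proof* In each case we define firmly nonexpansive mappings $F^{(j)}$ that depend only on $\Pi_jz$ and take values in $X_j$, and we put $F=F^{(m)}$. The mappings $I-F_p^{(j)}$ have the same two properties. If $z$ is $j$-small, so is $\Pi_jz$. For (ii), it therefore suffices to prove $Fz=F^{(j)}z$ and $F_pz=F^{(j)}_pz$ for $j$-small $z$.

Case 1: $R\le n$. Define recursively

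$$\lambda_i(z)=\frac23\max\Bigl\{0,\ c_i(z)-2\sum_{l<i}\lambda_l(z)\Bigr\},\qquad F^{(j)}z=\sum_{i\le j}\lambda_i(z)\nu_i.$$

The numbers $\pi_i=\frac32\lambda_i+2\sum_{l<i}\lambda_l-c_i$ satisfy $\pi_i\ge0$ and $\lambda_i\pi_i=0$. Thus $\Delta\lambda_i\Delta\pi_i\le0$, and

$$\langle\Delta F^{(j)}z,\Delta z\rangle=\sum_{i\le j}\Delta\lambda_i\Delta c_i\ge\Bigl(\sum_{i\le j}\Delta\lambda_i\Bigr)^2+\frac12\sum_{i\le j}(\Delta\lambda_i)^2\ge\|\Delta F^{(j)}z\|^2,$$

because $\kappa^2\le\frac12$. So $F^{(j)}$ is firmly nonexpansive. We also have $c_i\le2\sum_l\lambda_l\le2\|Fz\|$, and all $\lambda_i$ vanish if all $c_i\le0$. This proves (i).

Let $z$ be $j$-small and $0\le p\le R$. Put $z'=(I+pF^{(j)})^{-1}z$ and $\lambda_i=\lambda_i(z')$. For $i>j$, using the coordinates of $z$ and $p\kappa^2\le\frac12$, we get

$$c_i(z')-c_j(z')=\kappa(\xi_i-\xi_j)+p\kappa^2\lambda_j-4(i-j)\varepsilon\le\tfrac12\lambda_j.$$

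Since $\pi_j\ge0$, this gives $c_i(z')\le2\sum_{l\le j}\lambda_l$. Hence $\lambda_i=0$ for all $i>j$, and $Fz'=F^{(j)}z'$. For $p=0$ this is the required statement about $F$. For $p>0$ it shows that $z'=F_pz$.

Case 2: $R>n$. Let $\Gamma_j=\{z:c_i(z)\le0\text{ for }i\le j\}$ and $F^{(j)}=I-P_{\Gamma_j}$. Since $\|\nu_i\|^2\le1+4m\kappa^2=5$, we have $c_i(z)\le\sqrt5\,d(z,\Gamma_m)$. This proves (i).

Let $z$ be $j$-small and $z'=P_{\Gamma_j}z$. Then $z-z'$ is a linear combination of $\nu_1,\dots,\nu_j$. For $i>j$, the vector

$$\nu_i-\nu_j=\kappa\Bigl(e_i-e_j-e_i'-e_j'-2\sum_{j<l<i}e_l'\Bigr)$$

is orthogonal to each of $\nu_1,\dots,\nu_j$. Therefore

$$c_i(z')-c_j(z')=\langle\nu_i-\nu_j,z\rangle-4(i-j)\varepsilon\le0.$$

Thus $z'\in\Gamma_m$ and $Fz=F^{(j)}z$. The statement about resolvents follows from $I-F_p^{(j)}=\frac p{1+p}F^{(j)}$, which holds for every $j$. □

Now suppose that $\Phi(N)\le1$. Put $\delta=\delta_N$ and $M=N\delta/24$. Let $T=P_W$, where

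$$W=\{z:\ \xi_i\le\varepsilon,\ |\zeta_i|\le\varepsilon\ (1\le i\le m),\quad-\delta\le s\le0,\quad t\ge Ms\}.$$

The set $W$ is a product of intervals and a planar set in $X_0$. Hence $I-T$ and $I-T_p=\frac p{1+p}(I-T)$ are chain mappings. The common solution set is $\Omega_\varepsilon=F^{-1}(0)\cap W$, and it contains $0$.

**Lemma 3.2**

(i) *$d(z,\Omega_\varepsilon)\le\psi(\rho(z))$ for all $z\in X$.*

(ii) *The projection of $-e_0'$ onto $\Omega_0$ has $\xi_1=\dots=\xi_m=-s_*/\kappa$, where $s_*\ge\delta/144$.*

*Proof* (i) Write $\rho=\rho(z)$ and $z^\circ=Tz$. Then $\|z-z^\circ\|=2\|z-T_1z\|\le2\rho$. Since $F$ is nonexpansive and $F(F_1z)=z-F_1z$, we have $\|Fz\|\le2\rho$ and $\|Fz^\circ\|\le4\rho$.

On $W$ we have $c_i+s\le2i\kappa\varepsilon-4i\varepsilon\le0$. Thus $\omega=\max\{0,c_1(z^\circ),\dots,c_m(z^\circ)\}$ satisfies

$$\omega\le12\rho,\qquad\omega\le-\langle z^\circ,e_0\rangle\le\delta.$$

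The point $z^\circ+\omega(e_0+Me_0')$ lies in $W$, and this translation lowers every $c_i$ by $\omega$. So the point lies in $\Omega_\varepsilon$. Using $M\delta=\psi(\delta)/24$ and concavity, we obtain

$$d(z,\Omega_\varepsilon)\le14\rho+M\min\{12\rho,\delta\}\le14\rho+\tfrac12\psi(\delta)\min\{\rho/\delta,1\}\le\psi(\rho).$$

(ii) In both cases of Lemma 3.1,

$$\Omega_0=\{z:\ \zeta_i=0,\ \kappa\xi_i\le s\ (1\le i\le m),\quad-\delta\le s\le0,\quad t\ge Ms\}.$$

For fixed $s$, the nearest point to $-e_0'$ has $\xi_i=s/\kappa$ and $t=Ms$, because $M\delta\le1$. The squared distance is $(4N+1)s^2+(1+Ms)^2$. Its minimum over $\mathbb R$ is at $s=-s_*$, where

$$s_*=\frac M{4N+1+M^2}.$$

As $M^2=N\Phi(N)/576\le N$, we have $\delta/144\le s_*\le\delta/96$. In particular, $-s_*$ is admissible. □

Let $\mathcal U:X\to H$ be a linear isometry with $\mathcal Ue_0'=-u$. We transfer the problem to $H$ by replacing $F$ and $I-T$ with $\mathcal UF\mathcal U^*$ and $\mathcal U(I-T)\mathcal U^*$. The mappings $I-F_p$ and $I-T_p$ transform in the same way. The residual and the distance to the solution set at $x\in H$ equal those at $\mathcal U^*x\in X$. Hence the transferred problem belongs to $\mathcal P(\psi)$, and its solution is $\mathcal UP_{\Omega_\varepsilon}(-e_0')$.

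**Theorem 3.4** *Let $H$ be infinite-dimensional, and let $\psi$ be a gauge with $\psi(t)\ge28t$. Let $n\ge1$, $R\in[1,\infty]$ and $N=n\min\{n,R\}$, and assume $\Phi(N)\le1$. For every $(n,R)$-method, there is a problem in $\mathcal P(\psi)$ for which the output $\hat x$ satisfies*

$$\|\hat x-\tilde x\|^2\ge\frac{\Phi(N)}{2\cdot144^2}$$

*with probability at least $\frac12$. In this problem, $F$ is firmly nonexpansive and $T$ is a metric projection.*

*Proof* Step 1. We choose $\varepsilon$. As $\varepsilon\downarrow0$, the closed convex sets $\Omega_\varepsilon$ decrease to $\Omega_0$. Hence the projections of $-e_0'$ onto them converge to its projection onto $\Omega_0$. By Lemma 3.2(ii), we can fix $\varepsilon>0$ such that the coordinates $\tilde\xi_i$ of $P_{\Omega_\varepsilon}(-e_0')$ satisfy

$$\tilde\xi_i\le-\varepsilon-\frac{s_*}{2\kappa},\quad1\le i\le m.\tag{3.9}$$

Step 2. We choose $\mathcal U$ by simulating the method. A query at $q$ is equivalent to asking for $\mathcal US\mathcal U^*q$, where $S$ is one of the chain mappings $F$, $I-T$, $I-F_p$, $I-T_p$. In the simulation, we answer the $j$th query, made at $q_j$, by

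$$\mathcal U\Pi_jS\Pi_j\mathcal U^*q_j.\tag{3.10}$$

This expression involves only the restriction of $\mathcal U$ to $X_j$. Denote the output of the simulation by $q_{n+1}$.

Fix $\mathcal U$ on $X_0$, and fix an orthonormal sequence orthogonal to $\mathcal UX_0$. Suppose that $\mathcal U$ is defined on $X_{i-1}$. Then the random points $q_j$ with $j\le\min\{i,n+1\}$ are defined. Their inner products with the terms of the orthonormal sequence tend to zero for every seed, and hence in probability. We may therefore choose two unused terms as $\mathcal Ue_i$ and $\mathcal Ue_i'$ so that

$$|\langle q_j,\mathcal Ue_i\rangle|\le\varepsilon,\quad|\langle q_j,\mathcal Ue_i'\rangle|\le\varepsilon\qquad(j\le\min\{i,n+1\})\tag{3.11}$$

with probability at least $1-1/(2m)$. This choice does not depend on the seed. Doing this for $i=1,\dots,m$ defines $\mathcal U$.

Step 3. We estimate the error. With probability at least $\frac12$, (3.11) holds for every $i$. On this event, $\mathcal U^*q_j$ is $j$-small for each $j\le n+1$. By the chain property, the answers (3.10) are the true answers, so $\hat x=q_{n+1}$. Comparing the coordinates $\xi_i$ for $n<i\le2n$ with (3.9), we find

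$$\|\hat x-\tilde x\|^2\ge\frac{ns_*^2}{4\kappa^2}=\frac{Ns_*^2}2\ge\frac{N\delta^2}{2\cdot144^2}.$$

Since $N\delta^2=\Phi(N)$, the proof is complete. □

Each step of (1.3) uses two queries. Thus Theorems 3.3 and 3.4, together with (3.3), give the following.

**Corollary 3.2** *Under the assumptions of Theorem* 3.4, *and for $n\ge2$, the least worst-case mean squared error of $(n,R)$-methods on $\mathcal P(\psi)$ equals $\Phi(n\min\{n,R\})$ up to absolute constant factors. The method of Theorem* 3.3 *attains this order without knowing $\psi$.*

For fixed finite $R$, the original scheme (1.2) is therefore optimal, by Theorem 3.2. It cannot, however, take advantage of large resolvent parameters.

**Theorem 3.5** *Let $H$ and $\psi$ be as in Theorem* 3.4. *Let $\{\alpha_j\}\subset[0,1]$ and $\{r_j\}\subset(0,\infty)$ be any prescribed sequences. For every $n\ge1$ with $\Phi(n)\le1$, there is a problem in $\mathcal P(\psi)$ for which* (1.2) *satisfies*

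$$\|x_n-\tilde x\|^2\ge\frac{\Phi(n)}{4\cdot144^4}.$$

*Proof* Use the construction above with $\varepsilon=0$, $R=1$ and $144^2n$ in place of $n$. Then $N=144^2n$. It suffices to work in $X$.

Form a second problem by keeping $T$ and replacing $F$ by $\hat Fz=F(z+\delta e_0)$. Since $\hat F$ vanishes on $W$, the new solution set is $W$. The error bound holds because $d(z,W)=2\|z-T_1z\|$. The new solution has all $\xi_i=0$. By Lemma 3.2(ii), the distance between the two solutions is at least

$$2\sqrt N\,s_*\ge2\sqrt n\,\delta.\tag{3.12}$$

For $x,\hat x\in X$, put $a=(I-F_r)(\hat x+\delta e_0)-(I-F_r)x$. Firm nonexpansiveness gives $\|a\|^2\le\langle a,\hat x-x+\delta e_0\rangle$. Hence

$$\|\hat F_r\hat x-F_rx\|^2=\|\hat x-x-a\|^2\le\|\hat x-x\|^2+2\delta\langle a,e_0\rangle-\|a\|^2\le\|\hat x-x\|^2+\delta^2.$$

The remaining operations in (1.2) are nonexpansive and are the same for both problems. So the two $n$th iterates are at most $\sqrt n\,\delta$ apart. By (3.12), one of them has error at least $\sqrt n\,\delta/2$. Finally, Lemma 2.4 gives $n\delta^2=\Phi(N)/144^2\ge\Phi(n)/144^4$. □

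**Remark 3.1** (1) Theorems 3.1 and 3.2 contain the two convergence theorems of [5] and add error bounds without further assumptions on the mappings. For $\beta_n\equiv0$, the removal of the difference conditions is in line with [6–8] and is not claimed as new.

(2) The exponent $\theta/(4-2\theta)$ is the one found in [13] for best approximation. Theorem 3.2 extends it to (1.1) and to arbitrary moduli. Theorems 3.4 and 3.5 show that it is optimal for all methods with bounded resolvent parameters, and for (1.2) with any prescribed parameters. Corollary 3.1 doubles it when $r_n$ grows linearly. Unlike the methods of [14, 15], this needs no potential for $F$, $I-T$ or $f$.

(3) We count each resolvent evaluation as one query. If $F=I-P_{C_1}$ and $T=P_{C_2}$, a resolvent costs one projection for every parameter. In general, large parameters may be more expensive, which is why the bound $R$ is kept in the results.

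(4) The lower bounds are worst-case statements, and the hard problem depends on $n$. We do not claim that they hold in a fixed finite dimension, or that the dependence of the upper bounds on $\eta$ and $L$ is optimal.
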